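\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Achieving Optimal Round Complexity in Asynchronous\\ Federated Learning with Heterogeneous Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asynchronous federated learning (AFL), a server hears from $n$ out of $N$ clients per round, and each report consists of $K$ stochastic gradients computed from stale models. For smooth nonconvex objectives, Wang, Li, Jin, and Zhang proved that their algorithm DeFedAvg has linear speedup in $n$ when the gradients, the heterogeneity, and the maximum delay are bounded. We determine the minimax number of rounds for this problem up to an absolute constant. Our algorithm, \emph{Delayed Federated Tracking (DeFedTrack)}, needs none of these three bounds and depends on the delays only through an average. It also allows a slow client to upload the same computation repeatedly. The result is new even without delays: it lowers the factor $N^{2/3}$ in the guarantee of SCAFFOLD-M to $\sqrt N$, without assuming that the sample losses are smooth. A lower bound for randomized algorithms with local steps and adaptive client selection matches every term.
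\end{abstract}

\section{Introduction}
Federated learning (FL) trains one model on data that remain with $N$ clients \cite{mcmahan}. Three effects limit its speed. Local gradients are noisy. Only $n$ clients report in a round, and their objectives differ. Finally, clients run at different speeds, so a server that does not wait for stragglers receives information about outdated models.

Wang, Li, Jin, and Zhang \cite{defedavg} studied these effects together through the asynchronous algorithm DeFedAvg. Let the local objectives be $L$-smooth, let $\Delta$ bound the initial optimality gap, and let $\sigma^2$ bound the gradient variance. Their main theorem also assumes a gradient bound $G$, a heterogeneity bound $\nu$, and a maximum delay $\lambda$. For $T=\Omega(nK\lambda^4)$ rounds, it gives
\begin{equation}\label{eq:old}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bw^t)\|^2
=\mathcal O\Bigg(\sqrt{\frac{L\Delta(\sigma^2+KG^2)}{nKT}}+\frac{L(\sigma^2+K\nu^2)}{(\sigma^2+KG^2)KT}\Bigg).
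\end{equation}
Client sampling thus enters the leading term, and no amount of local computation removes it. Recursive variance reduction is the natural remedy, but its usual analysis needs exact local gradients or smooth sample losses. Neither is available here. This leads to the following question: \emph{How many rounds does AFL need when the local gradients are only known to have bounded variance?}

\subsection{Our Contributions}
We answer this question up to an absolute constant. In the model of \cite{defedavg}, the number of rounds needed to reach $\E\|\nabla F(\hat\bw)\|^2\le\eps$ is of order
\begin{equation}\label{eq:headline}
\frac{L\Delta}{\eps}\Big(\lambda+\frac{\sigma^2}{nK\eps}+\frac{\sqrt M}{n}\Big)+\frac Mn,
\qquad M:=\min\Big\{N,\,1+\frac{\nu^2}{\eps}\Big\},
\end{equation}
whenever $\eps$ is at most a small constant times $\min\{L\Delta,\nu^2\}$. The value $\nu=\infty$ is allowed.
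\begin{itemize}
\item \emph{Upper Bound.} DeFedTrack attains \eqref{eq:headline} with no gradient bound and no smoothness of the sample losses (Theorem~\ref{thm:upper}). It keeps the buffers and the uniform sampling of DeFedAvg, but changes what the clients and the server compute.
\item \emph{Average Delay.} The parameter $\lambda$ need only bound the root mean square delay. For the criterion $\E\|\nabla F(\hat\bw)\|\le\sqrt\eps$, a bound on the mean delay suffices.
\item \emph{Reused Reports.} A slow client may be selected twice before it finishes a new computation. The analysis in \cite{defedavg} excludes the resulting reuse of samples. We allow it and determine its worst-case cost.
\item \emph{Lower Bound.} Every term is necessary, even for randomized algorithms that take local steps, choose clients adaptively, and know the delays in advance (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[t]
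\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Method & Complexity & Setting\\
\midrule
DeFedAvg \cite{defedavg} & $\frac{\sigma^2}{nK\eps^2}+\frac{G^2}{n\eps^2}+nK\lambda^4+\cdots$ & bounded gradients, maximum delay\\
Asynchronous SGD \cite{koloskova} & $\frac{\sigma^2+\nu^2}{\eps^2}+\cdots$ & $n=K=1$\\
SCAFFOLD-M \cite{cheng} & $\frac{\sigma^2}{nK\eps^2}+\frac1\eps\big(1+\frac{N^{2/3}}n\big)$ & no delay, initialization not counted\\
Jiang et al.\ \cite{jiang} & $\frac1\eps(\lambda+\sqrt M)+M$ & $\sigma=0$, $n=1$, counts oracle calls\\
DeFedTrack & $\frac{\sigma^2}{nK\eps^2}+\frac1\eps\big(\lambda+\frac{\sqrt M}n\big)+\frac Mn$ & average delay, matching lower bound\\
\bottomrule
\end{tabular}
\caption{Cost of reaching $\E\|\nabla F(\hat\bw)\|^2\le\eps$ with $L=\Delta=1$, when the sample losses need not be smooth.}
\label{tab:compare}
\end{table}

\subsection{Related Works}
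Table~\ref{tab:compare} lists the closest guarantees.

\subsubsection{Synchronous FL with Partial Participation}
SCAFFOLD \cite{scaffold} removes the heterogeneity bound by means of control variates. The best guarantee we know of under the same assumptions is that of SCAFFOLD-M \cite{cheng}, whose sampling term is $N^{2/3}L\Delta/(n\eps)$. The smaller terms $\sqrt NL\Delta/(n\eps)$ and $\nu L\Delta/(n\eps^{3/2})$ were obtained in \cite{cheng} and \cite{patel}, respectively. Both results assume smoothness at the level of samples and evaluate one sample at two points.

\subsubsection{Asynchronous SGD and AFL Algorithms}
For identically distributed data, the maximum delay was removed from the rates in \cite{cohen,koloskova,mishchenko}. For heterogeneous data, this was done under bounded gradients in \cite{koloskova} and by clipping in \cite{erickson}. Buffered aggregation was introduced in \cite{fedbuff}, and linear speedup with stale local updates was also shown in \cite{anarchic}. Arbitrary heterogeneity is treated in \cite{dude}, which reuses stale gradients, and in \cite{yan}, which uses momentum. The works \cite{tyurin,ringleader,rescaled} study wall-clock time in a different model, without a limit of $n$ sampled clients per round.

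Closest to our upper bound is the work of Jiang, Yu, and Li \cite{jiang} on variance reduction with delayed feedback. With clients viewed as samples, it gives the form of \eqref{eq:headline} for exact local gradients, under a bound on the maximum delay or on the weighted amount of missing feedback.

\subsubsection{Lower Bounds}
The bound $\Omega(L\Delta\sigma^2/\eps^2)$ on stochastic gradient calls is due to Arjevani et al.\ \cite{arjevani}. The finite-sum bound $\Omega(\sqrt NL\Delta/\eps)$ was proved under mean-square smoothness in \cite{spider,zhougu}, and recently under individual smoothness by Peng, Tang, and Jia \cite{peng}. These sequential special cases of Theorem~\ref{thm:lower} are therefore known. Patel et al.\ \cite{patel} give federated lower bounds for zero-respecting methods in their model. Theorem~\ref{thm:lower} covers individually smooth clients together with a heterogeneity bound, local steps, delays, and reused reports.

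\section{Delayed Federated Tracking}\label{sec:algo}
We consider the problem
\begin{equation}\label{eq:prob}
\min_{\bw\in\mathbb R^d}F(\bw):=\frac1N\sum_{i=1}^NF_i(\bw),\qquad F_i(\bw):=\E_{\xi\sim\mathcal D_i}[f(\bw;\xi)].
\end{equation}
The protocol is that of \cite{defedavg}. In round $t$, the server broadcasts $\bw^t$ and selects a multiset $\cI_t$ of $n\le N$ clients, which upload the contents of their send buffers. A send buffer holds the result of the client's last completed \emph{job}. A job consists of at most $K$ stochastic gradient evaluations with fresh independent samples.

The rounds during which a job occupies the buffer form an interval, called its \emph{window}. For the job in client $i$'s buffer in round $t$, let $\ell_i(t)$ be the length of its window, and let $\tau_i(t)\le t$ be the index of the newest model available when it started. The \emph{stamp} $\tau_i(t)$ is constant on each window. It is nondecreasing in $t$, since a receive buffer is only overwritten by newer models. The stamps and windows form the \emph{schedule}, which is treated as nonrandom, as in the proofs of \cite{defedavg}. Those proofs use new samples in every round, which is the case $\ell_i(t)\equiv1$.

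DeFedTrack has a step size $\eta$, weights $\alpha,\beta\in(0,1]$, and an integer period $H$. Given $T$ rounds, let $R:=\lfloor T/3\rfloor$ and renumber the rounds so that the last $R$ are $0,\dots,R-1$. The model equals $\bw^0$ in all earlier rounds. We may therefore replace negative stamps by $0$ and set $\tau_i(t)=0$ for all $t\le0$. Round $t$ belongs to \emph{period} $p(t):=\lfloor t/H\rfloor$.

\subsection{Clients' Procedures}
The \emph{anchor} of client $i$ for period $p$ is
\[
\bz_i^p:=\bw^{\tau_i(pH)}.
\]
If selected in a round $t$ of period $p$, the client uploads three minibatch gradients of $F_i$, each based on $\lfloor K/4\rfloor$ samples:
\[
\bg_i^t\ \text{ at }\ \bw^{\tau_i(t)},\qquad \bg_{i,+}^t\ \text{ at }\ \bz_i^p,\qquad \bg_{i,-}^t\ \text{ at }\ \bz_i^{p-1}.
\]
A job does not need to know when it will be uploaded. It evaluates one minibatch at each of four models: the model of its own stamp, that of the preceding job's stamp, and the two anchors in force when the preceding window began. These suffice. Each of the rounds $pH$ and $(p-1)H$ lies in the current window, lies in the preceding window, or is one of the last two multiples of $H$ up to the start of the preceding window. Ties among the four models are resolved by a fixed rule based on the schedule.

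\subsection{Server's Procedures}
The server keeps a slow estimate $\bu^p$ of $\frac1N\sum_i\nabla F_i(\bz_i^p)$, a fast estimate $\bv^t$ of $\nabla F(\bw^t)$, and control variates $\bc_i^p$ with mean $\bar\bc^p$. It initializes
\begin{equation}\label{eq:warm}
\bu^{-1}=\bv^{-1}=\bar\bc^0+\frac1{nR}\sum_{t=-R}^{-1}\sum_{i\in\cI_t}(\bg_i^t-\bc_i^0).
\end{equation}
In a round $t\ge0$ of period $p$, it computes
\begin{equation}\label{eq:fast}
\bm d^t=\bu^{p-1}+\frac1n\sum_{i\in\cI_t}(\bg_i^t-\bg_{i,-}^t),\qquad
\bv^t=(1-\beta)\bv^{t-1}+\beta\bm d^t,\qquad
\bw^{t+1}=\bw^t-\eta\frac{\bv^t}{\|\bv^t\|},
\end{equation}
taking no step if $\bv^t=\bm0$. At the end of period $p$, it sets
\begin{equation}\label{eq:slow}
\bu^p=(1-\alpha)\bu^{p-1}+\alpha\bar\bc^p+\frac1{nH}\sum_{t:\,p(t)=p}\ \sum_{i\in\cI_t}\big(\bg_{i,+}^t-(1-\alpha)\bg_{i,-}^t-\alpha\bc_i^p\big).
\end{equation}
Algorithm~\ref{alg} gives the full procedure.

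\begin{algorithm}[t]
\caption{DeFedTrack (server)}\label{alg}
\begin{algorithmic}[1]
\STATE If $M=N$, use control variates: visit every client in the first $\lceil N/n\rceil$ rounds and let $\bc_i^0$ be its minibatch gradient at $\bw^0$. Otherwise set $\bc_i^p=\bm0$ for all $i,p$.
\STATE In every round $t\ge-R$, draw $\cI_t$ uniformly with replacement. Compute \eqref{eq:warm} before round $0$.
\FOR{$t=0,\dots,R-1$}
\STATE Collect the reports of $\cI_t$, perform \eqref{eq:fast}, and broadcast $\bw^{t+1}$.
\IF{$t+1=(p+1)H$, where $p=p(t)$,}
\STATE Perform \eqref{eq:slow}.
\STATE If control variates are used, let $\bc_i^{p+1}$ be the first $\bg_{i,+}$ received from client $i$ in period $p$, or $\bc_i^p$ if none was received.
\ENDIF
\ENDFOR
\STATE Draw $\hat t$ uniformly from the $\lceil R/2\rceil$ rounds $t\ge0$ with the smallest $\|\bv^t\|$. Output $\hat\bw=\bw^{\hat t}$.
\end{algorithmic}
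\end{algorithm}

\subsection{Design and Practical Issues}
The building blocks are known. Update \eqref{eq:fast} applies normalized momentum \cite{mehta} to an SVRG difference \cite{svrg}. Update \eqref{eq:slow} is a SARAH/STORM recursion \cite{sarah,storm}, combined with stored gradients as in \cite{zerosarah,cheng}. Nested reference points appear in \cite{snvrg}.

Two choices make them work in our setting. First, a gradient difference carries noise of order $\sigma/\sqrt K$ however close its two points are, and a recursion run in every round would accumulate this noise. We run the recursion once per period and choose $H$ so that the possible change of a local gradient over a period matches the noise. Second, each client takes its anchors from its own stamps. Its differences then telescope exactly under any schedule.

A report consists of three vectors, and a client stores a constant number of models. As in \cite{scaffold}, each $\bc_i^p$ can be kept by its client, with the server storing only the mean.

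\section{Theoretical Analyses}\label{sec:theory}
Norms of vectors are Euclidean, and $\lesssim$ hides absolute constants only.

\begin{assumption}[smoothness]\label{as:smooth}
Each $\nabla F_i$ is $L$-Lipschitz, and $F(\bw^0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[stochastic gradients]\label{as:var}
For all $i$ and $\bw$, a sample $\xi\sim\mathcal D_i$ satisfies $\E\nabla f(\bw;\xi)=\nabla F_i(\bw)$ and $\E\|\nabla f(\bw;\xi)-\nabla F_i(\bw)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[heterogeneity]\label{as:het}
For some $\nu\in[0,\infty]$ and all $\bw$, we have $\frac1N\sum_i\|\nabla F_i(\bw)-\nabla F(\bw)\|^2\le\nu^2$.
\end{assumption}
\begin{assumption}[average delay]\label{as:delay}
For some $q\in[1,2]$, $\lambda\ge1$, and $\mu\in[1,2\lambda]$, with sums over all clients and all $T$ rounds,
\[
\frac1{NT}\sum_{i,t}\big(1+t-\tau_i(t)\big)^q\le\lambda^q,\qquad \frac1{NT}\sum_{i,t}\ell_i(t)\le\mu .
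\]
\end{assumption}

Assumption~\ref{as:het} is vacuous for $\nu=\infty$, and the upper bound uses it only in expectation at the iterates. The second inequality in Assumption~\ref{as:delay} always holds with $\mu=2\lambda$, because $1+t-\tau_i(t)$ sums to at least $\ell^2/2$ over a window of length $\ell$. The setting of \cite{defedavg} is covered by $q=2$, $\mu=1$, and $\lambda$ equal to one plus the maximum delay.

With $M$ as in \eqref{eq:headline}, define
\begin{equation}\label{eq:Tstar}
\kappa:=\frac1n+\frac\mu N,\qquad
T^*(\eps):=\frac{L\Delta}{\eps}\Big(\lambda+\frac{\kappa\sigma^2}{K\eps}+\frac{\sqrt M}n\Big)+\frac Mn .
\end{equation}
If $\mu\le N/n$, and in particular if $\mu=1$, then $T^*(\eps)$ has the order of \eqref{eq:headline}.

\subsection{Round Complexity of DeFedTrack}
\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:delay} hold, $K\ge4$, and $0<\eps\le L\Delta$. Let $s:=\sigma^2/\lfloor K/4\rfloor$ and
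\[
B=\Big\lceil\lambda+\frac{\kappa s}\eps+\frac{\sqrt M}n\Big\rceil,\quad
H=B\Big\lceil\sqrt{1+s/\eps}\,\Big\rceil,\quad
\eta=\frac{\sqrt\eps}{LB},\quad \beta=\frac1B,\quad \alpha=\min\Big\{1,\frac{nH}M\Big\}.
\]
If $\lfloor T/3\rfloor\ge BL\Delta/\eps+M/n$, then the output of Algorithm~\ref{alg} satisfies
\[
\big(\E\|\nabla F(\hat\bw)\|^q\big)^{2/q}\lesssim\eps .
\]
After rescaling $\eps$ by a constant, $\mathcal O(T^*(\eps))$ rounds therefore suffice to make the left side at most $\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. To compare with \eqref{eq:old}, take $q=2$ and $\mu=1$ and solve for $\eps$. If the solution exceeds $L\Delta$, output $\bw^0$, which satisfies $\|\nabla F(\bw^0)\|^2\le2L\Delta$. For every $T$, this gives
\begin{equation}\label{eq:rate1}
\E\|\nabla F(\hat\bw)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{nKT}}+\Big(\frac{L\Delta\nu}{nT}\Big)^{2/3}+\frac{\nu^2}{nT}+\frac{\lambda L\Delta}T .
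\end{equation}
Once $T$ exceeds a constant multiple of $N/n$, we also have, for arbitrary heterogeneity,
\begin{equation}\label{eq:rate2}
\E\|\nabla F(\hat\bw)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{nKT}}+\Big(\lambda+\frac{\sqrt N}n\Big)\frac{L\Delta}T .
\end{equation}
The leading term has linear speedup in both $n$ and $K$, and contains neither $G$ nor $\nu$. It absorbs the delay term after order $nK\lambda^2L\Delta/\sigma^2$ rounds, whereas \eqref{eq:old} requires the fourth power of the maximum delay. Note that \eqref{eq:old} concerns a uniformly drawn iterate, while our bounds concern the iterate selected by the server.

For $\lambda=1$, bound \eqref{eq:rate2} is the rate of SCAFFOLD-M with $\sqrt N$ in place of $N^{2/3}$. The saving in rounds is of order $N^{1/6}$ when $\max\{n,\sigma^2/(K\eps)\}\le\sqrt N\le L\Delta/\eps$.

Two restrictions can be lifted when $\mu=1$. First, \eqref{eq:rate1} does not need the initial pass over the clients. One may take $M=1+\nu^2/\eps$ and no control variates even if this exceeds $N$. The proof uses $M\le N$ only to show $\kappa M/n\le3B^2$, which then follows from $\kappa\le2/n$. Second, for $K<4$, one may select the same clients in four consecutive rounds and treat these as a single round $t$ with stamp $\lfloor\tau_i(4t)/4\rfloor$. This changes $T$, $K$, and $\lambda$ by constant factors.

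\subsection{Optimality of DeFedTrack}
We call a randomized algorithm \emph{admissible} if it follows the protocol of Section~\ref{sec:algo} in the following sense. It knows all parameters and the entire schedule. In each round it selects at most $n$ clients, using its random seed and everything uploaded so far. A job makes at most $K$ sequential calls, each returning $f(\bw;\xi)$ and $\nabla f(\bw;\xi)$ for a fresh sample, and an upload reveals all of these replies. The query points of a job with stamp $a$ may depend on the seed, on everything uploaded before round $a$, on that client's own earlier uploads, and on earlier replies within the job. Jobs that are never uploaded are lost. The output is any function of the seed and the uploads. Both DeFedAvg-nIID \cite{defedavg} and DeFedTrack are admissible.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $1\le n\le N$, $K\ge1$, $\sigma\ge0$, $\lambda\ge1$, $\mu\in[1,2\lambda]$, and $0<\eps\le c\min\{L\Delta,\nu^2\}$. If $T\le c\,T^*(\eps)$, then there are a dimension $d$ and a schedule with $1+t-\tau_i(t)\le\lambda$ and $\ell_i(t)\le\mu$ for all $i,t$ such that every admissible $T$-round algorithm has
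\[
\Pr\big(\|\nabla F(\hat\bw)\|\ge4\sqrt\eps\big)\ge\tfrac12
\]
on some instance of \eqref{eq:prob} satisfying Assumptions~\ref{as:smooth}--\ref{as:het}.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The conclusion implies $(\E\|\nabla F(\hat\bw)\|^q)^{2/q}\ge4\eps$ for all $q\ge1$. Hence $T^*(\eps)$ is the minimax round complexity in this range of $\eps$, provided that $K\ge4$ or $\mu=1$. In particular, local steps cannot improve the worst case. The condition $\eps\le c\nu^2$ says that the clients are heterogeneous at the target accuracy. Some such condition is necessary: for $\nu=\sigma=0$ and large $K$, one client can solve the problem in a single job.

\section{Conclusion}
We have determined the round complexity of nonconvex AFL with heterogeneous clients under bounded gradient variance. Delay, noise, and client sampling contribute additively, and only an average of the delays matters. Our results are theoretical, and the tuning of DeFedTrack uses the problem parameters. We have not treated schedules that react to the samples or to the selections, and we do not claim optimality for nearly identical clients, where $\nu^2\ll\eps$.

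\appendix
\section{Proofs of Theorems}
We begin with a fact about weighted averages. For a sequence of random vectors $\bY=(\bY^t)_{0\le t<R}$ and a sequence of numbers $(y_t)_{0\le t<R}$, write
\[
\tn{\bY}_q:=\Big(\frac1R\sum_{t=0}^{R-1}\E\|\bY^t\|^q\Big)^{1/q},\qquad \bar y:=\frac1R\sum_{t=0}^{R-1}y_t .
\]
This is a norm, and $\tn{\bY}_q\le\tn{\bY}_2$ for $q\in[1,2]$. We say that $\bY$ has \emph{profile} $(y_t)$ if $\E\|\sum_t\omega_t\bY^t\|^2\le\sum_t\omega_t^2y_t$ for all nonrandom weights $\omega_t\ge0$. We use the same term for sequences indexed by the warm-up rounds $-R,\dots,-1$.

\begin{fact}\label{fact:filter}
Let $\mathsf W=(\omega_{tt'})$ be a nonrandom $R\times R$ matrix with entries in $[0,\omega]$ whose row and column sums are at most $1$. Then $\tn{\mathsf W\bY}_q\le\tn{\bY}_q$. If $\bY$ has profile $(y_t)$, then $\tn{\mathsf W\bY}_2^2\le\omega\bar y$.
\end{fact}
\begin{proof}
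Jensen's inequality gives $\|\sum_{t'}\omega_{tt'}\bY^{t'}\|^q\le\sum_{t'}\omega_{tt'}\|\bY^{t'}\|^q$, and summing over $t$ proves the first claim. For the second, apply the profile to each row and use $\sum_t\omega_{tt'}^2\le\omega$.
\end{proof}

We apply this to the two matrices
\[
\mathsf U_{tt'}=\beta(1-\beta)^{t-t'}\,\mathbf 1\{t'\le t\},\qquad
\mathsf V^{\alpha}_{tt'}=\frac\alpha H(1-\alpha)^{p(t)-1-p(t')}\,\mathbf 1\{p(t')<p(t)\},
\]
where $0^0=1$. They satisfy the hypotheses with $\omega=\beta$ and $\omega=\alpha/H$, respectively.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsubsection{Technical Lemmas}
The hypotheses of Theorem~\ref{thm:upper} are in force throughout. Let $r:=L\eta=\sqrt\eps/B$. Since every step has length at most $\eta$,
\begin{equation}\label{eq:lip}
\|\nabla F_i(\bw^t)-\nabla F_i(\bw^{t'})\|\le r|t-t'| .
\end{equation}
Since $T\le5R$, the bounds of Assumption~\ref{as:delay} hold, with an extra factor $5$, for averages over $0\le t<R$ and over $-R\le t<0$. The parameters satisfy $R\ge B$, $nR\ge M$, $H\ge B\ge\lambda$, and
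\begin{equation}\label{eq:par}
r\lambda\le\sqrt\eps,\qquad r^2H^2\le4(\eps+s),\qquad
\frac{\kappa(\eps+s)}B\le4\eps,\qquad \frac{\kappa(\eps+s)}{\alpha H}\le4\eps .
\end{equation}
The first two inequalities are immediate. The third follows from $\kappa\le3B$ and $\kappa s\le B\eps$, and it implies the fourth when $\alpha=1$. When $\alpha=nH/M$, the fourth expression is at most $\eps\kappa M/(nB^2)$, and $\kappa M/n\le M/n^2+\mu/n\le3B^2$.

The first lemma controls the second moment of the jumps of a stamp by the first moment of the delay.

\begin{lemma}\label{lem:jump}
Let $Q_t:=\frac{r^2}N\sum_i(\tau_i(t)-\tau_i(t-2H))^2$. Then $\bar Q\lesssim\eps+s$.
\end{lemma}
\begin{proof}
Fix $i$, and write $\tau=\tau_i$ and $h=2H$. For $1\le a\le\tau(R-1)$, let $t_a\ge a$ be the first round with $\tau(t_a)\ge a$. Then $a\in(\tau(t-h),\tau(t)]$ if and only if $t_a\le t<t_a+h$. Two integers $a\le a'$ therefore lie in this interval together for at most $h$ values of $t$. They never do so unless $a'\le t_{a'}<t_a+h$. Counting pairs gives
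\[
\sum_{t=0}^{R-1}\big(\tau(t)-\tau(t-h)\big)^2\le2h\sum_a(h+t_a-a)\le2h\Big(hR+\sum_{t=0}^{R-1}(t-\tau(t))\Big).
\]
The last step holds because $\sum_a(t_a-a)$ counts pairs $(a,t)$ with $a\le t<t_a$, all of which satisfy $\tau(t)<a\le t$. Averaging over $i$ yields $\bar Q\le4r^2H(2H+5\lambda)\le28r^2H^2$. Now apply \eqref{eq:par}.
\end{proof}

The three models in client $i$'s report in round $t$ have indices in $[\tau_i(t-2H),\tau_i(t)]$. By \eqref{eq:lip}, the values of $\nabla F_i$ at any two of them differ by at most $r(\tau_i(t)-\tau_i(t-2H))$. Hence $Q_t$ bounds the mean square over clients of any such difference.

Next we separate the two sources of randomness. Draw the samples of all jobs in advance, including jobs that are never uploaded. Let $\mathcal F_t$ be generated by all these samples and by the selections before round $t$. Then $\cI_t$ is independent of $\mathcal F_t$, while $\bw^0,\dots,\bw^t$ and the control variates used in round $t$ are $\mathcal F_t$-measurable. For vectors $\bm X_1,\dots,\bm X_N$, define the sampling error
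\[
S_t[\bm X_i]:=\frac1n\sum_{i\in\cI_t}\bm X_i-\frac1N\sum_{i=1}^N\bm X_i .
\]
Define the gradient noise $\bZ^t:=\frac1n\sum_{i\in\cI_t}(\bg_i^t-\nabla F_i(\bw^{\tau_i(t)}))$. Define $\bZ_+^t$ and $\bZ_-^t$ in the same way from $\bg_{i,+}^t$ and $\bg_{i,-}^t$ and their evaluation points.

\begin{lemma}\label{lem:profile}
Consider the rounds $t\ge-R$.
\begin{enumerate}
\item[(a)] If $\bm X_i^t$ and $\bx^t$ are $\mathcal F_t$-measurable, then $(S_t[\bm X_i^t])_t$ has profile $\frac1{nN}\sum_i\E\|\bm X_i^t-\bx^t\|^2$.
\item[(b)] Each of $\bZ,\bZ_+,\bZ_-$ has profile $(s\kappa_t)$, where $\kappa_t:=\frac1n+\frac1{N^2}\sum_i\ell_i(t)$. The averages of $\kappa_t$ over $0\le t<R$ and over $-R\le t<0$ are at most $5\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given $\mathcal F_t$, the vector $S_t[\bm X_i^t]$ is a mean of $n$ independent centered vectors, each of variance at most $\frac1N\sum_i\|\bm X_i^t-\bx^t\|^2$. It is also $\mathcal F_{t+1}$-measurable, so different rounds are orthogonal.

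(b) Condition on all selections, which are independent of the samples. Order the minibatches by the first round of their job's window. The evaluation point of a minibatch is determined by jobs whose windows began earlier. Hence the errors of distinct minibatches are conditionally orthogonal, each with conditional second moment at most $s$.

Let $m_i(t)$ be the multiplicity of $i$ in $\cI_t$. In $\sum_t\omega_t\bZ^t$, the minibatch errors of client $i$'s job with window $W$ have nonnegative coefficients whose sum is $\Gamma_{i,W}:=\frac1n\sum_{t\in W}\omega_tm_i(t)$. Thus
\[
\E\Big\|\sum_t\omega_t\bZ^t\Big\|^2\le s\sum_{i,W}\E\,\Gamma_{i,W}^2 .
\]
The $m_i(t)$ are $\mathrm{Binomial}(n,1/N)$ and independent over $t$, so
\[
\E\,\Gamma_{i,W}^2\le\frac1{nN}\sum_{t\in W}\omega_t^2+\frac1{N^2}\Big(\sum_{t\in W}\omega_t\Big)^2
\le\sum_{t\in W}\omega_t^2\Big(\frac1{nN}+\frac{|W|}{N^2}\Big).
\]
Summing over $i$ and $W$ gives the profile. The same argument applies to $\bZ_\pm$. The bound on the averages follows from Assumption~\ref{as:delay}.
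\end{proof}

Write
\[
\bm D_i^p:=\nabla F_i(\bz_i^p)-\nabla F_i(\bz_i^{p-1}),\qquad
\bm\delta_i^t:=\nabla F_i(\bw^{\tau_i(t)})-\nabla F_i(\bw^t).
\]
By \eqref{eq:lip}, $\|\bm\delta_i^t\|\le r(t-\tau_i(t))$. Jensen's inequality, uniform sampling, and Assumption~\ref{as:delay} therefore give
\begin{equation}\label{eq:stale}
\tn{(\textstyle\frac1N\sum_i\bm\delta_i^t)_t}_q+\tn{(S_t[\bm\delta_i^t])_t}_q\lesssim r\lambda\le\sqrt\eps .
\end{equation}

\begin{lemma}\label{lem:cv}
Suppose that control variates are used, and let $C_p:=\frac1N\sum_i\E\|\nabla F_i(\bz_i^{p-1})-\bc_i^p\|^2$. Then $C_0\le s$ and $\frac{\alpha^2}R\sum_{t=0}^{R-1}C_{p(t)}\lesssim\eps+s$.
\end{lemma}
\begin{proof}
Here $M=N$, so $\lceil N/n\rceil\le R$ and the initial pass ends before round $-R$. It gives $C_0\le s$.

A given client is selected during a complete period $p$ with probability $\pi=1-(1-1/N)^{nH}\ge\alpha/2$, independently of $\mathcal F_{pH}$. If it is selected, then $\bc_i^{p+1}-\nabla F_i(\bz_i^p)$ is a minibatch error, whose second moment given all selections is at most $s$. Otherwise $\bc_i^{p+1}=\bc_i^p$. With $J_p:=\frac1N\sum_i\E\|\bm D_i^p\|^2$, Young's inequality yields
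\[
C_{p+1}\le\pi s+(1-\pi)\Big[\Big(1+\frac\pi2\Big)C_p+\Big(1+\frac2\pi\Big)J_p\Big]
\le\pi s+\Big(1-\frac\pi2\Big)C_p+\frac2\pi J_p .
\]
We have $J_p\le Q_t$ for every round $t$ of period $p$. Unrolling therefore gives
\[
C_{p(t)}\le2s+\frac4{\pi^2}(\mathsf V^{\pi/2}Q)_t .
\]
The column sums of $\mathsf V^{\pi/2}$ are at most $1$, so the average of $\alpha^2C_{p(t)}$ is at most $2s+16\bar Q$. Lemma~\ref{lem:jump} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $\be^p:=\bu^p-\frac1N\sum_i\nabla F_i(\bz_i^p)$. Then $\E\|\be^{-1}\|^2\lesssim\eps$ and $\tn{(\be^{p(t)-1})_t}_q\lesssim\sqrt\eps$.
\end{lemma}
\begin{proof}
By \eqref{eq:warm}, $\be^{-1}=\frac1R\sum_{t=-R}^{-1}(S_t[\nabla F_i(\bw^0)-\bc_i^0]+\bZ^t)$. Lemma~\ref{lem:profile} gives
\[
\E\|\be^{-1}\|^2\lesssim\frac V{nR}+\frac{\kappa s}R ,
\]
where $V=s$ with control variates and $V=\nu^2\le M\eps$ without them. This is $\lesssim\eps$ by $nR\ge M$, $R\ge B$, and \eqref{eq:par}.

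Let $\bm X_i^p:=\nabla F_i(\bz_i^p)-(1-\alpha)\nabla F_i(\bz_i^{p-1})-\alpha\bc_i^p$. Update \eqref{eq:slow} reads
\[
\be^p=(1-\alpha)\be^{p-1}+\frac1H\sum_{t:\,p(t)=p}\bm\zeta^t,\qquad
\bm\zeta^t:=S_t[\bm X_i^{p(t)}]+\bZ_+^t-(1-\alpha)\bZ_-^t .
\]
Consequently,
\begin{equation}\label{eq:unroll}
\be^{p(t)-1}=(1-\alpha)^{p(t)}\be^{-1}+\alpha^{-1}(\mathsf V^\alpha\bm\zeta)^t .
\end{equation}
By Fact~\ref{fact:filter}, a summand $\bY$ of $\bm\zeta$ with profile $(y_t)$ satisfies $\tn{\alpha^{-1}\mathsf V^\alpha\bY}_2^2\le\bar y/(\alpha H)$. For $\bZ_\pm$, this is at most $5\kappa s/(\alpha H)\lesssim\eps$. It remains to treat the sampling error. Below, $p=p(t)$.

\emph{With control variates.} Here $\bm X_i^p=\bm D_i^p+\alpha(\nabla F_i(\bz_i^{p-1})-\bc_i^p)$, so the sampling error has profile $2(Q_t+\alpha^2C_p)/n$. By Lemmas~\ref{lem:jump} and~\ref{lem:cv} and by \eqref{eq:par}, its squared contribution is $\lesssim(\eps+s)/(n\alpha H)\lesssim\eps$.

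\emph{Without control variates.} Write $\bm X_i^p=\bY_i^t+\alpha\bm\delta_i^t$, where
\[
\bY_i^t:=(1-\alpha)\bm D_i^p+\alpha\big(\nabla F_i(\bz_i^p)-\nabla F_i(\bw^{\tau_i(t)})\big)+\alpha\nabla F_i(\bw^t).
\]
Lemma~\ref{lem:profile}(a) with $\bx^t=\alpha\nabla F(\bw^t)$ shows that $(S_t[\bY_i^t])_t$ has profile $2(Q_t+\alpha^2\nu^2)/n$. Its squared contribution is
\[
\lesssim\frac{\eps+s}{n\alpha H}+\frac{\alpha\nu^2}{nH}\lesssim\eps+\frac{\nu^2}M\lesssim\eps .
\]
The remaining part of \eqref{eq:unroll} is $\mathsf V^\alpha$ applied to $(S_t[\bm\delta_i^t])_t$. Its $\tn{\cdot}_q$ norm is $\lesssim\sqrt\eps$ by Fact~\ref{fact:filter} and \eqref{eq:stale}. In both cases, the triangle inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:fast}
Let $\bm E^t:=\bv^t-\nabla F(\bw^t)$. Then $\tn{\bm E}_q\lesssim\sqrt\eps$.
\end{lemma}
\begin{proof}
With $p=p(t)$, the error $\bm\chi^t:=\bm d^t-\nabla F(\bw^t)$ decomposes as
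\[
\bm\chi^t=\be^{p-1}+\frac1N\sum_i\bm\delta_i^t
+S_t\big[\nabla F_i(\bw^{\tau_i(t)})-\nabla F_i(\bz_i^{p-1})\big]+\bZ^t-\bZ_-^t .
\]
The first two terms have $\tn{\cdot}_q$ norm $\lesssim\sqrt\eps$, by Lemma~\ref{lem:slow} and \eqref{eq:stale}. The last three have profiles $Q_t/n$, $s\kappa_t$, and $s\kappa_t$. Fact~\ref{fact:filter}, Lemma~\ref{lem:jump}, and \eqref{eq:par} give
\[
\tn{\mathsf U\bm\chi}_q\lesssim\sqrt\eps+\sqrt{\beta\kappa(\eps+s)}\lesssim\sqrt\eps .
\]
Unrolling \eqref{eq:fast}, with $\bw^{-1}=\bw^0$, yields
\[
\bm E^t=(1-\beta)^{t+1}\be^{-1}+(\mathsf U\bm\chi)^t+\sum_{t'=0}^t(1-\beta)^{t-t'+1}\big(\nabla F(\bw^{t'-1})-\nabla F(\bw^{t'})\big).
\]
The first term is bounded in Lemma~\ref{lem:slow}. By \eqref{eq:lip}, the last sum has norm at most $r/\beta=\sqrt\eps$.
\end{proof}

\subsubsection{Putting Ingredients Together}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
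Smoothness and the normalized step give, on every sample path,
\[
F(\bw^{t+1})\le F(\bw^t)-\eta\|\bv^t\|+\eta\|\bm E^t\|+\frac{L\eta^2}2 .
\]
Summing and using $R\ge BL\Delta/\eps$, we obtain
\[
\frac1R\sum_{t=0}^{R-1}\|\bv^t\|\le\frac\Delta{\eta R}+\frac r2+\frac1R\sum_{t=0}^{R-1}\|\bm E^t\|
\le\frac32\sqrt\eps+\frac1R\sum_{t=0}^{R-1}\|\bm E^t\| .
\]
At least $R/2$ rounds have $\|\bv^t\|\ge\|\bv^{\hat t}\|$, so $\|\bv^{\hat t}\|$ is at most twice the left side. By Jensen's inequality,
\[
(\E\|\bv^{\hat t}\|^q)^{1/q}\le3\sqrt\eps+2\tn{\bm E}_q .
\]
Given the run, each round is chosen with probability at most $2/R$, so $\E\|\bm E^{\hat t}\|^q\le2\tn{\bm E}_q^q$. Since $\nabla F(\hat\bw)=\bv^{\hat t}-\bm E^{\hat t}$, Lemma~\ref{lem:fast} gives $(\E\|\nabla F(\hat\bw)\|^q)^{1/q}\lesssim\sqrt\eps$. Finally, $s\le8\sigma^2/K$ implies $BL\Delta/\eps+M/n\lesssim T^*(\eps)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
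We use a chain of hidden directions with a soft projection, following \cite{carmon}. Masking the next direction by a Bernoulli variable is due to \cite{arjevani}, and alternating the links between two groups of machines is due to \cite{shamir}. Hiding a direction weakly across many components is also the idea behind \cite{peng}. Our mask acts only on the last active link, which keeps both smoothness and heterogeneity independent of the length of the chain.

The auxiliary notation of this subsection is independent of Appendix~\ref{app:upper}. Rounds are numbered $0,\dots,T-1$, and $\bw^0=\bm0$.

\subsubsection{Technical Lemmas}
Fix $\theta\in(0,1/4)$ and a smooth nondecreasing function $\gamma$ such that $\gamma=0$ on $(-\infty,\theta]$, $\gamma=1$ on $[1/4,\infty)$, and $y\gamma'(y)\le1/8$ for all $y$. These exist because $\int_0^{1/4}dy/y$ diverges. As $\gamma\ge0$ and $\gamma''$ is bounded, we have $(\gamma')^2\lesssim\gamma$.

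Let $\rho(\bx):=\bx/\sqrt{1+\|\bx\|^2}$. For $\|\bb\|\le1$, the function $\langle\bb,\rho(\cdot)\rangle$ and its gradient are bounded by $1$, and its Hessian has operator norm at most $6$.

Let $\bx=(\bx_1,\dots,\bx_J)$ consist of $J$ blocks, and let $\bu=(\bu_1,\dots,\bu_J)$ consist of unit vectors. Put $y_j:=\langle\bu_j,\rho(\bx_j)\rangle$, $\gamma_j:=\gamma(y_j)$, and $\gamma_0:=1$. For $\bb=(\bb_1,\dots,\bb_J)$, define
\begin{align*}
\Phi(\bx)&:=\frac12\|\bx\|^2-\sum_{j=1}^J\gamma_{j-1}(1+y_j),\\
h_{\bb}(\bx)&:=\sum_{j=1}^J\gamma_{j-1}\langle\bb_j,\rho(\bx_j)\rangle\prod_{k=j}^J(1-\gamma_k),
\qquad \Phi_{\bb}:=\Phi+h_{\bu-\bb}.
\end{align*}
The map $\bb\mapsto\Phi_{\bb}$ is affine, and $\Phi_{\bu}=\Phi$.

\begin{lemma}\label{lem:chain}
We have $\Phi(\bm0)-\inf\Phi\le2J$ and $\|\nabla^2\Phi\|\lesssim1$. If $y_J<1/4$, then $\|\nabla\Phi(\bx)\|\ge1/4$.
\end{lemma}
\begin{proof}
The first claim follows from $\Phi(\bm0)=-1$ and $\Phi\ge-2J$. The second holds because the Hessian is block tridiagonal with bounded blocks.

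For the third, let $j$ be the first index with $y_j<1/4$, so that $\gamma_{j-1}=1$. Write $y=y_j$, $\rho=\rho(\bx_j)$, and $\omega=\sqrt{1+\|\bx_j\|^2}$. Then
\[
\bm G:=\nabla_{\bx_j}\Phi=\omega\rho-\frac k\omega(\bu_j-y\rho),
\]
where $k=1+\gamma'(y)(1+y_{j+1})$ for $j<J$ and $k=1$ for $j=J$. In both cases $k\ge1$ and $ky\le1/2$.

If $\omega\ge3/2$, then $\|\rho\|^2=1-\omega^{-2}$ gives
\[
\langle\rho,\bm G\rangle=\omega-\frac1\omega-\frac{ky}{\omega^3}\ge\frac56-\frac4{27}>\frac14 .
\]
If $\omega<3/2$, consider $\langle\bu_j,\bm G\rangle=\omega y-k(1-y^2)/\omega$. For $0\le y<1/4$, this is at most $3/8-5/8=-1/4$. For $y<0$, it is at most $-\omega^{-3}\le-8/27$, since $1-y^2\ge\omega^{-2}$. In every case $\|\bm G\|\ge1/4$.
\end{proof}

\begin{lemma}\label{lem:mask}
Uniformly in $\bx$ and $J$, we have $\|\nabla h_{\bb}\|+\|\nabla^2h_{\bb}\|\lesssim\max_j\|\bb_j\|$.
\end{lemma}
\begin{proof}
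Assume $\max_j\|\bb_j\|\le1$. Let $\psi_j:=\langle\bb_j,\rho(\bx_j)\rangle$ and $\psi_{J+1}:=0$. Then $h_{\bb}$ is a multilinear polynomial $\Psi$ in the variables $\gamma_1,\dots,\gamma_J,\psi_1,\dots,\psi_J$. If gates $k=0,\dots,J$ are opened independently with probabilities $\gamma_k$, then $\Psi$ is the expected value of $\psi_{k+1}$ at the last open gate $k$.

Put $P_k:=\prod_{j>k}(1-\gamma_j)$ and, for $k<l$, $P_{kl}:=\prod_{j>k,\,j\ne l}(1-\gamma_j)$. Considering the last open gate and the last two open gates shows that
\begin{equation}\label{eq:gates}
\sum_{k\ge0}\gamma_kP_k=1,\qquad\sum_{0\le k<l}\gamma_k\gamma_lP_{kl}\le1 .
\end{equation}
A gate has no effect when a later gate is open. Hence, for $k<l$,
\begin{gather*}
\partial_{\psi_{k+1}}\Psi=\gamma_kP_k,\qquad|\partial_{\gamma_k}\Psi|\le2P_k,\qquad|\partial_{\gamma_k}\partial_{\gamma_l}\Psi|\le4P_{kl},\\
\partial_{\psi_{k+1}}\partial_{\gamma_k}\Psi=P_k,\qquad\partial_{\psi_{k+1}}\partial_{\gamma_l}\Psi=-\gamma_kP_{kl},
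\end{gather*}
and all other second derivatives vanish. The functions $\gamma_k$ and $\psi_k$ depend only on $\bx_k$. They have bounded Hessians and satisfy $\|\nabla\gamma_k\|^2\lesssim\gamma_k$ and $\|\nabla\psi_k\|\le1$. Therefore $\|\nabla h_{\bb}\|^2\lesssim\sum_k\gamma_kP_k=1$.

By the chain rule, $\nabla^2h_{\bb}$ has two parts. The part containing first derivatives of $\Psi$ is block diagonal with bounded blocks. In the part containing second derivatives, each block is a sum of at most four rank-one matrices. The squared Frobenius norm of this part is thus $\lesssim\sum_k\gamma_kP_k+\sum_{k<l}\gamma_k\gamma_lP_{kl}\le2$, by \eqref{eq:gates}.
\end{proof}

We now randomize the directions. Let each block be $\mathbb R^{mD}$, split into $m$ parts of dimension $D$. The \emph{hidden vectors} $\ba_{j,g}$, for $j\in[J]$ and $g\in[m]$, are independent. The vector $\ba_{j,g}$ is supported on part $g$ of block $j$, where it is uniform on $\{\pm D^{-1/2}\}^D$. Set
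\[
\bu_j:=m^{-1/2}\sum_{g=1}^m\ba_{j,g}.
\]
In our instances, a call returns the value and gradient of $\Phi_{\bb}$, where each $\bb_j$ is a multiple, possibly zero, of one hidden vector of block $j$. The multiple and the index of that vector are determined by the client and by a coin that is independent of the hidden vectors.

Fix the seed, the coins, and a sequence of selections, and run the algorithm with these selections imposed. List the calls of the uploaded jobs in a fixed order in which each query depends only on earlier replies. We track progress by the following rules.
\begin{itemize}
\item Initially, block $1$ is \emph{current} and nothing is revealed.
\item A call made while block $j$ is current \emph{reveals} the hidden vector occurring in its $\bb_j$, if $\bb_j\ne\bm0$.
\item Once at least $\theta^2m/4$ vectors of the current block are revealed, the block is \emph{complete}. Its other vectors are declared revealed as well, and the next block becomes current.
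\end{itemize}
This bookkeeping does not depend on the values of the hidden vectors.

\begin{lemma}\label{lem:hide}
Let $D$ be sufficiently large in terms of $N,n,K,T,J,m$. For every seed and every outcome of the coins, the following holds with probability at least $3/4$ over the hidden vectors: for every selection sequence that completes fewer than $J$ blocks, the output satisfies $y_J<1/4$. The same is true for $J=1$ if $\Phi_{\bb}$ is replaced by $\frac12\|\bx\|^2-\langle\bb_1,\bx\rangle$.
\end{lemma}
\begin{proof}
Fix such a selection sequence, and regard the output as a final query. Define a surrogate run as follows: when block $j$ is current, answer the call using the formula for $\Phi_{\bb}$ with $\gamma_j,\dots,\gamma_J$ replaced by $0$. In this formula, the two terms containing $\bu_j$ are $-\gamma_{j-1}y_j$ and $+\gamma_{j-1}y_j$, and they cancel. The reply thus involves only the hidden vectors of complete blocks and $\bb_j$, all of which are revealed after the call.

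By induction, each surrogate query $\bx$ is a function of the vectors revealed before it. For any other hidden vector, Hoeffding's inequality gives
\[
\Pr\Big(\langle\ba_{l,g},\rho(\bx_l)\rangle>\frac\theta{4\sqrt m}\Big)\le e^{-\theta^2D/(32m)} .
\]
Suppose that none of these events occurs. Consider a query made while block $j$ is current, and let $l\ge j$. Fewer than $\theta^2m/4$ vectors of block $l$ are revealed. They are orthonormal, so they contribute less than $\theta/2$ to $y_l$. The unrevealed ones contribute at most $\theta/4$. Hence $y_l<\theta$, and $\gamma_j,\dots,\gamma_J$ vanish in a neighborhood of the query. The surrogate reply is therefore the true reply. By induction the two runs coincide, and the output has $y_J<\theta$.

For the quadratic, the true replies already involve only revealed vectors, so the same estimate applies directly. Finally, take a union bound over at most $(N+1)^{nT}$ selection sequences, $nKT+1$ queries, and $Jm$ vectors, and choose $D$ large.
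\end{proof}

The actual run coincides with the run in which its own selections are imposed. Lemma~\ref{lem:hide} therefore covers adaptive client selection.

\subsubsection{Putting Ingredients Together}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:chain} and~\ref{lem:mask}, there is an absolute constant $C_0\ge3$ such that $\|\nabla^2\Phi_{\bb}\|$ and $\|\nabla\Phi_{\bb}-\nabla\Phi\|$ are at most $C_0\sqrt m$ whenever $\max_j\|\bb_j\|\le3\sqrt m$. Set
\[
A:=16\sqrt\eps,\qquad L':=\frac L{C_0\sqrt m},\qquad J:=\Big\lfloor\frac{L'\Delta}{2A^2}\Big\rfloor,\qquad
f(\bw;\xi):=\frac{A^2}{L'}\,\Phi_{\bb}\Big(\frac{L'\bw}A\Big),
\]
where the sample $\xi$ consists of the client's index and a coin, and determines $\bb$. In each instance below, $\bb$ averages to $\bu$ over clients and coins, so $F$ is the rescaled $\Phi$. By Lemma~\ref{lem:chain}, its initial gap is at most $\Delta$, and $\|\nabla F\|\ge4\sqrt\eps$ wherever $y_J<1/4$.

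It suffices to verify the remaining assumptions and to show that, with probability at least $3/4$ over the coins, no selection sequence completes $J$ blocks. Lemma~\ref{lem:hide} then gives the conclusion with probability at least $1/2$, and averaging yields one fixed choice of hidden vectors.

The quantity $T^*(\eps)$ is a sum of five terms, so $T$ is at most $5c$ times one of them. We treat the terms in turn. Unless stated otherwise, $\tau_i(t)=t$, all windows have length $1$, and jobs are listed in order of first upload. For $m=1$ and small $c$, we have $J\ge8$, $J\gtrsim L\Delta/\eps$, and $C_0A\le\nu$.

\medskip\noindent\emph{(i) The term $\lambda L\Delta/\eps$.}
Take $m=1$. Split the clients into sets $\mathcal N_0$ and $\mathcal N_1$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. A client in $\mathcal N_k$ has $\bb_j=(N/|\mathcal N_k|)\bu_j$ for $j\equiv k\pmod2$, and $\bb_j=\bm0$ otherwise. There is no noise and $\|\bb_j\|\le3$, so Assumptions~\ref{as:smooth}--\ref{as:het} hold.

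Divide the rounds into phases of length $\Lambda=\lfloor\lambda\rfloor$, and set $\tau_i(t)=\Lambda\lfloor t/\Lambda\rfloor$. Within a phase, a query does not depend on other clients' replies from that phase. We may thus list the phase's calls from $\mathcal N_0$ before those from $\mathcal N_1$. Each of the two lists completes at most one block. If $T\le\Lambda J/4$, then at most $2\lceil T/\Lambda\rceil\le J/2+2<J$ blocks are completed.

\medskip\noindent\emph{(ii) The two terms containing $\sigma^2$.}
Take $m=1$ and $\pi:=\min\{1,C_0^2A^2/\sigma^2\}$. For every client, let $\bb=(\zeta/\pi)\bu$, where $\zeta$ is a $\mathrm{Bernoulli}(\pi)$ coin. Then $F_i=F$ for all $i$. The gradient error is $A(1-\zeta/\pi)\nabla h_{\bu}$, whose variance is at most $C_0^2A^2(1-\pi)/\pi\le\sigma^2$.

A call completes one block if $\zeta=1$ and none otherwise. Suppose that all coins come from a pool of $U$ independent coins with $U\pi\le J/4$. By Markov's inequality, fewer than $J$ of them equal $1$ with probability at least $3/4$.

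For the default schedule, index the coins by the round, the position among the selected clients, and the call within the job. Then $U=nKT$, and the condition holds for $T\le J/(4\pi nK)$. This threshold is $\gtrsim L\Delta\sigma^2/(nK\eps^2)$.

For the other term, let $\Lambda=\lfloor\min\{\mu,\lambda\}\rfloor\ge\mu/4$. Use the phases of length $\Lambda$ as windows, with $\tau_i(t)=\Lambda\lfloor t/\Lambda\rfloor$. We may assume $T\ge\Lambda$, since otherwise (i) applies. Index the coins by client, window, and call. Then $U=NK\lceil T/\Lambda\rceil\le2NKT/\Lambda$, and the condition holds for $T\le\Lambda J/(8\pi NK)$. This threshold is $\gtrsim\mu L\Delta\sigma^2/(NK\eps^2)$.

\medskip\noindent\emph{(iii) The term $M/n$.}
Take $m:=\min\{N,\lfloor\nu^2/(C_0A)^2\rfloor\}$, so that $m\ge1$ and $m\gtrsim M$. Form $m$ disjoint groups of $\lfloor N/m\rfloor$ clients. A client in group $g$ has
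\begin{equation}\label{eq:groups}
\bb_j=\frac N{m\lfloor N/m\rfloor}\sqrt m\,\ba_{j,g},
\end{equation}
and the remaining clients have $\bb=\bm0$. These vectors average to $\bu_j$ and have norm at most $2\sqrt m$.

For this case only, take $J=1$ and $L'=L$, and replace $\Phi_{\bb}$ by $\frac12\|\bx\|^2-\langle\bb_1,\bx\rangle$. Each $F_i$ is $L$-smooth, the gap is $A^2/(2L)\le\Delta$, and $\|\nabla F_i-\nabla F\|\le3A\sqrt m\le\nu$. If $y_1<1/4$, then
\[
\frac{\|\nabla F\|}A=\|\bx-\bu_1\|\ge\langle\bu_1,\rho(\bu_1)-\rho(\bx)\rangle=\frac1{\sqrt2}-y_1>\frac14 .
\]
The calls of one job reveal at most one vector. The block thus stays incomplete if $nT<\theta^2m/4$.

\medskip\noindent\emph{(iv) The term $\sqrt ML\Delta/(n\eps)$.}
Use $m$ and \eqref{eq:groups} as in (iii), now with the chain $\Phi_{\bb}$ and the original $L'$ and $J$. Each $F_i$ is $L$-smooth, there is no noise, and $\|\nabla F_i-\nabla F\|\le C_0A\sqrt m\le\nu$.

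If $\theta^2m/4\le1$, this term is at most a constant times the term in (i). If $J=0$, then $L\Delta/\eps\lesssim\sqrt m$, and it is at most a constant times the term in (iii). In the remaining case, $J\gtrsim L\Delta/(\eps\sqrt m)$ and a single vector cannot complete a block. The calls of one job then reveal at most two vectors: one in the current block and, if that completes the block, one in the next. Completing $J$ blocks requires calls to reveal at least $J\theta^2m/4$ vectors. This is impossible for $T<J\theta^2m/(8n)$, and this threshold is $\gtrsim\sqrt ML\Delta/(n\eps)$.

\medskip
Choosing $c$ small enough for all four cases completes the proof.
\end{proof}

\end{document}
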